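# Rethinking the Correspondence Between Steerable and Invariant Features: A Proof by Polynomial Division

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Hsu, Baker, Bertozzi, Xin and Wang proved that type-$l$ steerable features of a 3D point cloud correspond one-to-one to tuples of invariant features. The length of the tuple depends only on $l$, the parity, and the rank of the cloud. We give a short proof for all ranks and both parities. We view a steerable vector as a polynomial modulo the squared norm. Division with remainder and a reflection then produce an equivariant basis of monomials, and the invariant features are the coordinates in this basis. The proof needs no orbit representatives, Wigner matrix entries, characters or Clebsch–Gordan identities.

## 1 Introduction

Many learning tasks on molecules and materials have targets that transform predictably when the input is rotated or reflected. Equivariant graph neural networks (GNNs) build in this behavior through steerable features, which take values in representations of $\mathrm O(3)$ or $\mathrm{SO}(3)$. A type-$l$ feature has $2l+1$ components, and it is natural to ask how much information they hold.

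Wang et al. [1, Theorem 3] give an exact answer. A type-$l$ feature amounts to $2l+1$ invariant scalars on inputs of rank 3. Depending on its parity, it amounts to $l+1$ or $l$ scalars in rank 2, and to one or none in rank 1. We take this as the main theorem of [1], since it underlies their conclusion that, at full rank, the dimension of a feature matters and its type does not.

### 1.1 Remarks on earlier proofs

The proof in [1] chooses orbit representatives separately for each rank and determines their stabilizers. It evaluates Wigner matrices on generators of these stabilizers and intersects the fixed spaces. A projection argument then gives the converse direction, and a further parity decomposition gives the $\mathrm{SO}(3)$ version.

Two other routes supply parts of the theorem. The trace formula [2; 3] gives the dimensions of the fixed spaces by averaging characters over stabilizers, after which one must still pass from fixed vectors to functions. Domina et al. [4], the work closest to ours, show that steerable features are spanned by maximal Clebsch–Gordan couplings of the inputs. They treat planar inputs with a recoupling identity and collinear inputs with magnetic quantum numbers. **Each of these routes uses explicit facts from angular momentum theory.** We show that none are needed.

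### 1.2 Our contributions

- We prove Lemma 1, an elementary fact that covers all ranks: **modulo the squared norm, a polynomial that is radial about a subspace is a polynomial in the coordinates of that subspace.**
- We deduce the full correspondence, with an explicit formula (Theorem 1). **Both directions follow from the uniqueness of coordinates in a basis.**
- We obtain the $\mathrm{SO}(3)$ version and the four corollaries of [1] from the same argument.

The complete proofs are in Appendix B and use no result of [1].

## 2 Background

**Equivariance.** Let $\mathfrak G$ be $\mathrm O(3)$ or $\mathrm{SO}(3)$. It acts by left multiplication on
$$\mathbb X_r=\{X\in\mathbb R^{3\times m}\mid \operatorname{rank}X=r\}.$$
Given a representation $(V,\rho)$, a function $f:\mathbb X_r\to V$ is *equivariant* if $f(gX)=\rho(g)f(X)$ for all $g$ and $X$. A function $\lambda:\mathbb X_r\to\mathbb R^d$ is *invariant* if $\lambda(gX)=\lambda(X)$. As in [1], where $\mathbb R^d$ is written $V_0^{\oplus d}$, no continuity is assumed.

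**Polynomials.** Let $P_l$ be the space of real homogeneous polynomials of degree $l$ in $\xi\in\mathbb R^3$, with $P_l=0$ for $l<0$. The group acts by $g\cdot p=p\circ g^{-1}$. We identify a vector $u$ with the linear form $\xi\mapsto\langle u,\xi\rangle$. This respects the action and lets us multiply vectors.

Put $q=|\xi|^2$, and let $H_l\subseteq P_l$ be the kernel of the Laplacian $\Delta$. Then
$$P_l=H_l\oplus qP_{l-2}.\tag{1}$$
Indeed, declare the monomials $\xi^\alpha$ orthogonal, with squared norm $\alpha!$. Multiplication by $\xi_i$ is then adjoint to $\partial_i$, so multiplication by $q$ is adjoint to $\Delta$, and $H_l=(qP_{l-2})^\perp$.

We write $[p]$ for the component of $p$ in $H_l$. Thus $[p]=[p']$ exactly when $p\equiv p'\pmod q$. Both summands in (1) are stable under $\mathrm O(3)$, so $[g\cdot p]=g\cdot[p]$.

**Steerable vector spaces.** The Wigner matrix $D^l(g)$ is the matrix by which a rotation $g$ acts on spherical harmonics of degree $l$. So the type-$l$ space $V_l$ is $H_l$. Since $-I$ acts on $P_l$ by $(-1)^l$, the two extensions to $\mathrm O(3)$ used in [1] are
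$$V_{l,\mathrm{ind}}=H_l\ \text{ with }\ \rho(g)p=g\cdot p,\qquad V_{l,\mathrm{aug}}=H_l\ \text{ with }\ \rho(g)p=\det(g)\,g\cdot p.$$

**Gram–Schmidt vectors.** Given $X\in\mathbb X_r$, apply Gram–Schmidt to its columns from left to right, skipping each column that lies in the span of the earlier ones. This gives an orthonormal basis $u_1(X),\dots,u_r(X)$ of the column space. Orthogonal maps preserve inner products and linear relations, so
$$u_i(gX)=g\,u_i(X)\qquad\text{for all } g\in\mathrm O(3).\tag{2}$$

## 3 Main theory

**Radial polynomials and monomials.** Let $u_1,\dots,u_r$ be an orthonormal basis of a subspace $E\subseteq\mathbb R^3$. Call a polynomial $p$ *radial about $E$* if $p(y+z)$, for $y\in E$ and $z\in E^\perp$, depends only on $y$ and $|z|$. Every polynomial is radial about $\mathbb R^3$.

Let $M_l=M_l(u_1,\dots,u_r)$ list the degree-$l$ monomials in $u_1,\dots,u_r$ in which $u_3$ occurs at most once, ordered lexicographically by exponents. For $r=3,2,1,0$, this list has $2l+1$, $l+1$, $1$ and $\delta_{l0}$ entries, respectively. The list $M_{-1}$ is empty.

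**Lemma 1.** *The monomials in $M_l$ are linearly independent modulo $q$. Every $p\in P_l$ that is radial about $E$ is congruent modulo $q$ to a linear combination of them.*

### 3.1 The correspondence in every rank

For $X\in\mathbb X_r$, take $u_i=u_i(X)$ and define $b_1(X),\dots,b_d(X)\in H_l$ by Table 1.

| Space $V$ | Rank $r$ | $b_1(X),\dots,b_d(X)$ | $d$ |
|---|---|---|---|
| $V_{l,\mathrm{ind}}$ | $3,\ 2,\ 1,\ 0$ | $[\mu]$ for $\mu\in M_l$ | $2l+1,\ l+1,\ 1,\ \delta_{l0}$ |
| $V_{l,\mathrm{aug}}$ | $3$ | $\det(u_1,u_2,u_3)\,[\mu]$ for $\mu\in M_l$ | $2l+1$ |
| $V_{l,\mathrm{aug}}$ | $2$ | $[(u_1\times u_2)\,\mu]$ for $\mu\in M_{l-1}$ | $l$ |
| $V_{l,\mathrm{aug}}$ | $1,\ 0$ | none | $0$ |

Table 1: Equivariant bases for $\mathrm O(3)$.

**Theorem 1** ([1, Theorem 3], in explicit form). *Let $l\ge0$, and let $V,r,d$ be as in Table 1. The formula*
$$f(X)=\sum_{j=1}^d\lambda_j(X)\,b_j(X)\tag{3}$$
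*defines a one-to-one correspondence*
$$\{f:\mathbb X_r\to V\mid f\text{ is }\mathrm O(3)\text{-equivariant}\}\ \rightleftarrows\ \{\lambda:\mathbb X_r\to\mathbb R^d\mid\lambda\text{ is }\mathrm O(3)\text{-invariant}\}.$$
*In particular, when $d=0$ the only equivariant function is zero.*

**Theorem 2** ([1, Theorem 5]). *For $\mathrm{SO}(3)$ and $V=V_l$, there is a correspondence of the form (3) with $d=2l+1,\ 2l+1,\ 1,\ \delta_{l0}$ for $r=3,2,1,0$, respectively.*

**Remark 1.** The entry $\delta_{l0}$ corrects one boundary case. In [1], every equivariant function on $\mathbb X_0=\{0\}$ is stated to vanish, but a function into the trivial representation can take any value there. All other cases are as stated in [1].

**Remark 2.** Formula (3) also recovers the factorization used in [1]. Let $g_X$ be an orthogonal matrix whose first $r$ columns are $u_1,\dots,u_r$. The matrix $g_X^{-1}X$ consists of the rows $u_i^\top X$ followed by zero rows. By (2) it is constant on orbits, so it serves as the orbit representative. Let $b_j^0$ be the entries of Table 1 built from the standard vectors $e_1,\dots,e_r$. Then $b_j(X)=\rho(g_X)b_j^0$, and (3) becomes
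$$f(X)=\rho(g_X)\sum_j\lambda_j(X)\,b_j^0.$$

### 3.2 Comparing features of different types

**Corollary 1** ([1, Corollaries 1 and 4]). *For fixed $X\in\mathbb X_r$, the values at $X$ of the equivariant functions in Theorem 1 or 2 form a vector space of dimension $d$.*

On $\mathbb X_3$, put $g_X=(u_1,u_2,u_3)$ for $\mathrm O(3)$ and $g_X=(u_1,u_2,u_1\times u_2)$ for $\mathrm{SO}(3)$.

**Corollary 2** ([1, Corollaries 2 and 3]). *For every $d$-dimensional representation $V$ of $\mathfrak G$, the formula $f_V(X)=\rho_V(g_X)\lambda(X)$ is a bijection between equivariant functions $\mathbb X_3\to V$ and invariant functions $\mathbb X_3\to\mathbb R^d$. Hence, if $\dim W=\dim V$, each equivariant $f_V$ has an equivariant counterpart*
$$f_W(X)=\rho_W(g_X)\rho_V(g_X)^{-1}f_V(X)$$
*with the same invariant feature $\lambda$.*

## 4 Additional related works

**Expansions in the input vectors.** The features in Table 1 are not new. Up to normalization, harmonic parts of products are the maximal couplings of Domina et al. [4]. They also insert one cross product for pseudotensors, and reduce to $2l+1$ terms in a frame of three vectors. For two input vectors, the families of sizes $l+1$ and $l$ are the minimal bipolar harmonics of three-body quantum mechanics [5; 6]. Villar et al. [7] treat vector-valued outputs. Polynomial and approximate tensor expansions are derived from classical invariant theory in [8; 9].

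What we add is a short proof of independence and spanning in every rank. For example, for a planar input with unit normal $n$, one must explain why $[n^2]$ is generated by vectors in the plane. In [4, Eqs. (7)–(8)] this comes from recoupling. Here it is the congruence $n^2\equiv-u_1^2-u_2^2\pmod q$, and the same substitution settles ranks 1 and 0.

**Frames and harmonic polynomials.** Gram–Schmidt frames for possibly degenerate point clouds appear in [10; 11]. Cen et al. [12] use expansions in a spanning equivariant family with invariant coefficients. Decomposition (1) and its proof are classical, and our treatment of radial polynomials adapts the usual argument for zonal harmonics; see [13, Chapter IV].

## 5 Concluding remarks

The numbers $2l+1$, $l+1$, $l$ and $1$ in the theorem of [1] count monomials. Once steerable vectors are read as polynomials modulo $|\xi|^2$, the theorem says that an equivariant function has invariant coordinates in an equivariant basis.

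## A Additional remarks and discussion

Neither remark below is used in the proofs.

**Regularity.** For our choice of $g_X$, Question 2 of [1] has a positive answer. If $f_V$ in Corollary 2 is continuous and $K\subset\mathbb X_3$ is compact, then $f_W$ agrees with a continuous equivariant function on all of $K$ except a set of arbitrarily small measure.

To see this, let $D(X)$ be the absolute determinant of the first three columns of $X$. The function $f_W$ is continuous where $D>0$, and it is locally bounded because $\mathfrak G$ is compact. So for $\delta>0$, the function $\min(1,D/\delta)\,f_W$ is continuous and equivariant, and it equals $f_W$ where $D\ge\delta$. Since $\{D=0\}$ is a null set, the measure of $K\cap\{D<\delta\}$ tends to zero with $\delta$.

**Features and networks.** Corollary 2 applies to each node feature of a GNN, viewed as a function of the ordered matrix $X\in\mathbb X_3$. Theorem 4 of [1] asserts further that, on every complete graph, the counterpart is computed by a GNN with multiset aggregation. We do not claim this, and it needs extra hypotheses.

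For a counterexample, take the complete graph on $0,\pm e_1,\pm e_2,\pm e_3$ with zero input features. The multiset received by the central node is unchanged by the half-turns about the axes. Any type-1 output of the first layer therefore vanishes at that node. A layer with three scalar channels can output a nonzero constant there.

## B Missing proofs

**Lemma 1.** *The monomials in $M_l$ are linearly independent modulo $q$. Every $p\in P_l$ that is radial about $E$ is congruent modulo $q$ to a linear combination of them.*

*Proof.* Complete $u_1,\dots,u_r$ to an orthonormal basis $u_1,u_2,u_3$, and use these linear forms as coordinates. Then $q=u_3^2+u_2^2+u_1^2$ is monic of degree 2 in $u_3$. So every $p\in P_l$ is congruent modulo $q$ to exactly one element of $P_l$ of degree at most 1 in $u_3$, namely its remainder on division by $q$. This proves independence for all $r$, and the second claim for $r=3$.

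Let $r<3$, so that $u_3\perp E$. If $p$ is radial about $E$, then $p(y+z)=p(y+|z|u_3)$, and the polynomial $p(y+tu_3)$ is even in $t$. Hence $p$ is a polynomial in $u_1,\dots,u_r$ and
$$|z|^2\equiv-(u_1^2+\dots+u_r^2)\pmod q.$$
Substituting the right side for $|z|^2$ leaves a form of degree $l$ in $u_1,\dots,u_r$. $\square$

**Theorem 1.** *For each case in Table 1, formula (3) is a bijection between invariant functions $\lambda:\mathbb X_r\to\mathbb R^d$ and equivariant functions $f:\mathbb X_r\to V$.*

*Proof.* **Step 1: the $b_j$ are equivariant and independent.** We have $b_j(gX)=\rho(g)b_j(X)$ by (2), because $[\,\cdot\,]$ commutes with the action and the determinant and cross product each acquire a factor $\det g$. The vectors $b_j(X)$ are independent by Lemma 1. For $V_{l,\mathrm{aug}}$ in rank 2, apply the lemma to the triple $u_1,u_2,u_1\times u_2$.

**Step 2: every equivariant value lies in their span.** Let $f$ be equivariant, let $p=f(X)$, and let $E$ be the column space of $X$. Note that $p=[p]$. The reflection $\sigma$ in any plane containing $E$ fixes $X$, so $\rho(\sigma)p=p$.

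For $V_{l,\mathrm{ind}}$, this says $p\circ\sigma=p$. Distinct vectors $z,z'\in E^\perp$ of equal length are exchanged by the reflection in the plane $(z-z')^\perp\supseteq E$. So $p$ is radial about $E$, and Lemma 1 applies.

For $V_{l,\mathrm{aug}}$, it says $p\circ\sigma=-p$.

- If $r\le1$, every point lies on a plane containing $E$, and $p$ vanishes on each such plane. So $p=0$.
- If $r=2$, then $p$ is odd in the coordinate $n=u_1\times u_2$. So $p=np'$, where $p'\in P_{l-1}$ is even in $n$, that is, radial about $E$. Apply Lemma 1 to $p'$ and multiply by $n$.
- If $r=3$, Lemma 1 applies to every polynomial, and $\det(u_1,u_2,u_3)=\pm1$.

**Step 3: compare coordinates.** By Steps 1 and 2, every equivariant $f$ has the form (3) for exactly one function $\lambda$. For an arbitrary $\lambda$, the function $f$ given by (3) satisfies
$$f(gX)-\rho(g)f(X)=\sum_j\big(\lambda_j(gX)-\lambda_j(X)\big)\,b_j(gX).$$
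The $b_j(gX)$ are independent, so $f$ is equivariant if and only if $\lambda$ is invariant. $\square$

*Proof of Theorem 2.* For $r\ge2$, use the vectors $[\mu]$ with $\mu\in M_l(u_1,u_2,u_1\times u_2)$. They are $\mathrm{SO}(3)$-equivariant, and they form a basis of $H_l$ by Lemma 1.

For $r\le1$, use the first row of Table 1. Since $\dim E^\perp\ge2$, the rotations fixing $E$ pointwise act transitively on each sphere about the origin in $E^\perp$. So every equivariant value $f(X)$ is radial about $E$, and Lemma 1 applies.

In both cases Step 3 completes the proof. $\square$

*Proof of Corollary 1.* By (3), every value lies in the span of the $d$ independent vectors $b_j(X)$. Constant functions $\lambda$ give the whole span. $\square$

*Proof of Corollary 2.* By (2), $g_{hX}=hg_X$ for $h\in\mathfrak G$. So the columns of $\rho_V(g_X)$ form an equivariant basis of $V$, and Step 3 applies. The same holds if $g_X$ is defined from any other orbit representatives, as in [1]. In that case $g_{hX}$ and $hg_X$ send the same rank-3 matrix to $hX$, so they are again equal. $\square$
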